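# CSmooth: Certified Robustness against Non-resolvable Semantic Transformations via Cascaded Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing readily certifies semantic transformations that are closed under composition. For the others, GSmooth (Hao et al., 2022) hides the composition error under Gaussian noise, whose total size grows as $\sqrt n$ with the image dimension $n$. We propose cascaded randomized smoothing (CSmooth), which first absorbs this error in several low-dimensional layers of noise. Each layer doubles the order to which the error vanishes. For every analytic transformation with a fixed number of parameters, CSmooth attains nearly the certificate and the distortion of the resolvable case, for radii up to $1/\mathrm{polylog}(n)$. We exhibit a two-parameter transformation on which Gaussian GSmooth is limited to a worst-case radius of $O(n^{-1/2})$ at constant distortion, for every surrogate network. Regularity is needed for this improvement. For affine image maps with $s$ bounded derivatives in $m$ parameters, we certify a radius of order $n^{-1/(2s)}$, and no smoothing method can guarantee more than order $n^{-1/(2s)+1/m}$.

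## 1 Introduction

Image classifiers can fail under changes such as blur or rotation that leave the content of an image intact (Engstrom et al., 2019; Hendrycks & Dietterich, 2019). A certified defense proves that no change within a given range alters the prediction. Randomized smoothing (Cohen et al., 2019) gives such a proof for an arbitrary base classifier by averaging it over random modifications of the input.

For a *resolvable* transformation, an attack followed by a random transformation is again a member of the same family, so it suffices to randomize a few parameters (Fischer et al., 2020; Li et al., 2021). Most families lack this property. GSmooth (Hao et al., 2022) treats them by adding a second noise that covers the residual of the composition. This noise must be as large as the residual in *each* coordinate, so its total size exceeds the residual by a factor $\sqrt n$. The cost shows in the ablation of Hao et al., where raising its standard deviation from 0.10 to 0.25 lowers certified accuracy on CIFAR-10 from 48.4% to 18.3%.

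In this paper, we introduce **cascaded randomized smoothing (CSmooth)**. We regard the residual as a new semantic transformation, smooth against it, and repeat. Our main theorem has the form of the GSmooth certificate, but its residual term is $O(\sigma_1^{2^L-1})$ after $L$ layers, where $\sigma_1$ is the level of the parameter noise. The constants do not depend on $n$. With about $\log_2\log_2 n$ layers, the worst-case radius at constant distortion rises from order $n^{-1/2}$ to $1/\mathrm{polylog}(n)$. Two lower bounds show that this gain cannot come from a better surrogate network in Gaussian GSmooth, and that no method obtains it from first-derivative bounds alone.

## 2 Related Work

### 2.1 Certified Defense against Semantic Transformations

Fischer et al. (2020) smooth over transformation parameters and cover interpolation errors with pixel noise. Li et al. (2021) treat resolvable families, and handle rotation and scaling by certifying many transformed copies of the input. GSmooth is the closest work to ours, since it certifies a general transformation from the class probabilities at a single input. We keep this setting and build on its idea of augmenting the noise. Among later works, Korzh et al. (2023) give transformation-dependent certificates that are restricted to resolvable families. Niazi et al. (2026) align the noise with the data manifold, with the covariance held fixed at the reference input. Our classifier instead computes its noise from the image it receives. Dimension barriers are known for $\ell_p$ attacks (Yang et al., 2020), whereas our lower bounds concern attacks with a fixed number of parameters.

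### 2.2 Adaptive Gaussian Shifts and Iterative Constructions

Gaussian guarantees compose under adaptively chosen shifts (Dong et al., 2022; Smith & Thakurta, 2022). Kumar et al. (2022) and Lyu et al. (2024) use this principle for smoothing, and our Theorem 1 is a convenient form of it. Doubling the order of an error while shrinking a complex domain is the Newton scheme of KAM theory (Moser, 1966). Adding one variable for each higher-order interaction recalls Rothschild & Stein (1976) and Sussmann (1986). Our first lower bound combines the expanders of Kassabov (2007) with the semidirect-product idea of Alon et al. (2001). The second uses the cube argument of Assouad (1983).

## 3 Proposed Method

We first fix the setting, then give a general certificate, and finally construct the cascade to which it applies.

### 3.1 Problem Formulation

Let $X\subset\mathbb R^n$ be a set of images, and let $f$ be a measurable base classifier that outputs a probability vector. A semantic transformation $\tau(\xi,x)$ has a parameter $\xi\in\mathbb R^m$ and satisfies $\tau(0,x)=x$. Unmarked norms are Euclidean or operator norms.

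A *smoothing scheme* assigns a random image $Y(x)$ to each input $x$. Its smoothed classifier and its *distortion* are
$$G(x)=\mathbb E f(Y(x)),\qquad D=\sup_{x\in X}\big(\mathbb E\|Y(x)-x\|^2\big)^{1/2}.$$
Any radius can be certified by destroying the image, so we compare schemes at equal distortion.

Let $y_A$ be the top class of $G(x)$, and let $G(x)_A$ and $G(x)_B$ be the two largest probabilities. Suppose that
$$G(x)_A\ge \underline{p_A},\qquad G(x)_B\le\overline{p_B},\qquad 0<\overline{p_B}+\delta<\underline{p_A}-\delta<1, \tag{1}$$
where $\delta\ge0$ is a small slack. With $\Psi$ the inverse standard Gaussian CDF, define
$$\Gamma_\delta=\tfrac12\big(\Psi(\underline{p_A}-\delta)-\Psi(\overline{p_B}+\delta)\big).$$
For an additive transformation, Gaussian parameter noise of level $\sigma_1$ certifies the radius $\sigma_1\Gamma_0$. This is our benchmark.

GSmooth represents $\tau(\theta,x)$ by a surrogate $H(F_1(\theta)+F_2(x))$. With independent noises $\theta\sim\mathcal N(0,\sigma_1^2I)$ and $\theta'\sim\mathcal N(0,\sigma_2^2I)$, it uses
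$$Y(x)=H\big(F_1(\theta)+\theta'+F_2(x)\big). \tag{2}$$
Theorem 2 of Hao et al., in the sharper variance-weighted form of their Corollary 1, gives the radius $\Gamma_0/M^*(x)$, where
$$M^*(x)=\sqrt{\frac1{\sigma_1^2}+\frac{\rho^2}{\sigma_2^2}},\qquad \rho=\sup_{\xi,\theta}\big\|\partial_\xi F_2(\tau(\xi,x))-\partial_\theta F_1(\theta)\big\|. \tag{3}$$

Our aim is to make the residual $\rho$ negligible. Write $X_r=\{y\in\mathbb C^n:\operatorname{dist}(y,X)<r\}$.

**Assumption 1.** The map $a(\xi,x)=\tau(\xi,x)-x$ extends holomorphically to $\{\xi\in\mathbb C^m:\|\xi\|_\infty<1\}\times X_1$. It is real at real points, and it satisfies $a(0,\cdot)=0$ and $\|a\|\le1$.

If $X$ is compact and $\tau$ is real-analytic near $\{0\}\times X$, this holds after rescaling $\xi$ and $x$. Radii and distortions are measured in these units. For a particular family, the rescaling may depend on the image resolution. No composition law or linearity in $x$ is assumed.

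### 3.2 Certified Bound for Adaptively Resolvable Transformations

Call a measurable map $h:\mathbb R^d\to\mathbb R^d$ *adapted* if $h_i(\omega)$ depends only on $\omega_1,\dots,\omega_{i-1}$. An attack can be certified whenever it acts as an adapted shift of the noise.

**Theorem 1 (Certified bound for adapted shifts, proof in Appendix A.1).** *Let $Y(x)=S(\omega,x)$, where the coordinates $\omega_i\sim\mathcal N(0,s_i^2)$ are independent, and assume (1). Let $E$ be a Borel set with $\mathbb P(\omega\in E)\ge1-\delta$. Suppose that for an input $y$ there is an adapted $h$ such that $\sum_i h_i^2/s_i^2\le\mu^2$ everywhere and*
$$S(\omega,y)=S(\omega+h(\omega),x)\quad\text{whenever }\omega+h(\omega)\in E .$$
*If $\mu<\Gamma_\delta$, then $y_A$ is the unique top class of $G(y)$.*

**Remark.** For scheme (2) and $y=\tau(\xi,x)$, take $\delta=0$ and
$$h=\big(\xi,\ F_2(y)-F_2(x)-F_1(\theta+\xi)+F_1(\theta)\big).$$
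Integrating along the segment from $0$ to $\xi$ gives $\mu\le M^*(x)\|\xi\|$, with $\theta$ ranging over $\mathbb R^m$ in (3). This recovers the Gaussian GSmooth certificate.

### 3.3 Certified Bound for General Transformations

**The layers.** Layer $0$ is $\tau(\theta^0,\cdot)$. Its failure to be additive defines the first residual $e_1$:
$$\tau(\theta^0,\tau(\xi,x))=(\mathrm{id}+e_1)\big(\tau(\theta^0+\xi,x)\big). \tag{4}$$
Give each coordinate of $\xi$ and $\theta^0$ weight $1$. The weight $|\alpha|$ of a monomial $z^\alpha$ is the sum of the weights of its factors, counted with multiplicity.

Suppose that we have a residual $e_\ell(z,y)$, a function of the variables $z=(\xi,\theta^0,\dots,\theta^{\ell-1})$ and an image $y$. Let $\mathcal A_\ell$ be the finite set of monomials in $z$ that contain a coordinate of $\xi$ and have weight in $[2^\ell,2^{\ell+1})$. For $\alpha\in\mathcal A_\ell$, let $V_\alpha(y)$ be the coefficient of $z^\alpha$ in the Taylor series of $e_\ell(\cdot,y)$, and introduce a new variable $\theta_\alpha$ of weight $|\alpha|$. With $\theta^\ell=(\theta_\alpha)_{\alpha\in\mathcal A_\ell}$, layer $\ell$ is
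$$S_\ell(\theta^\ell,y)=y+\sum_{\alpha\in\mathcal A_\ell}\theta_\alpha V_\alpha(y).$$
Put $h^\ell=(z^\alpha)_{\alpha\in\mathcal A_\ell}$ and define the next residual by
$$S_\ell\big(\theta^\ell,(\mathrm{id}+e_\ell)(w)\big)=(\mathrm{id}+e_{\ell+1})\big(S_\ell(\theta^\ell+h^\ell,w)\big). \tag{5}$$
Lemma 4 shows that these maps exist. The cascade with $L\ge1$ layers is
$$T_L(\theta,\cdot)=S_{L-1}(\theta^{L-1},\cdot)\circ\dots\circ S_1(\theta^1,\cdot)\circ\tau(\theta^0,\cdot).$$
It does not depend on the attack $\xi$ or on the classifier.

**The noise.** Choose $\sigma_1,\sigma_2>0$, a tolerance $\varepsilon\in(0,1]$ and a slack $\delta\in(0,\frac12)$. Set
$$\Lambda=24m,\qquad \lambda=\sqrt{2\log(12m/\delta)},\qquad \beta=\frac{2\lambda\sigma_1}{\varepsilon},\qquad b_\ell=\beta\Lambda^{\ell/2}\varepsilon^{2^{-\ell}} .$$
Draw independently $\theta^0\sim\mathcal N(0,\sigma_1^2I_m)$, $\theta'\sim\mathcal N(0,\sigma_2^2I_n)$ and $\theta_\alpha\sim\mathcal N(0,\sigma_\alpha^2)$, where
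$$\sigma_\alpha=\frac{(\sqrt{12m}\,b_{\ell-1})^{|\alpha|}}{2\lambda\varepsilon}\qquad(\alpha\in\mathcal A_\ell,\ 1\le\ell<L).$$
Obtain $\bar\theta$ by clipping each variable of layer $\ell$ and weight $k$ to $[-b_\ell^k,b_\ell^k]$. The CSmooth scheme is
$$Y(y)=T_L(\bar\theta,y)+\theta' \tag{6}$$
for real $y\in X_{1/4}$. Its values elsewhere play no role.

**Theorem 2 (Certified bound for non-resolvable transformations, proof in Appendix A.2).** *Let $\tau$ satisfy Assumption 1, and suppose that $\beta\Lambda^{3L/2}\le1$. Let $G$ be the smoothed classifier of (6) for any base classifier, and let $x\in X$ satisfy (1). Then $y_A$ is the unique top class of $G(\tau(\xi,x))$ whenever $\|\xi\|<R$, where*
$$R=\frac{\Gamma_\delta}{M_L},\qquad M_L=\sqrt{\frac{1+\varepsilon^2/12}{\sigma_1^2}+\frac{\rho_L^2}{\sigma_2^2}},\qquad \rho_L=\Lambda^L\big(\beta\Lambda^{(3L-1)/2}\big)^{2^L-1}.$$
*Moreover, $\|T_L(\bar\theta,x)-\tau(\bar\theta^0,x)\|\le\Lambda^8\beta^2$ for every noise sample, and*
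$$D\le\sqrt m\,\sigma_1+\Lambda^8\beta^2+\sqrt n\,\sigma_2 .$$

The dimension enters only through $\sqrt n\,\sigma_2$. Since $\rho_L\le\Lambda^{L-(2^L-1)/2}$ decays doubly exponentially in $L$, a few layers allow this term to be negligible.

**Corollary 1 (proof in Appendix A.3).** *Let $\tau$ satisfy Assumption 1, let $n\ge4$, and put $C_m=\frac32\log_2(24m)$. Suppose that $\beta\le(2\log_2n)^{-C_m}$. With $L=\lceil\log_2\log_2n\rceil$ and $\sigma_2=2\sigma_1\rho_L/\varepsilon$, CSmooth satisfies*
$$R\ge\frac{\sigma_1\Gamma_\delta}{\sqrt{1+\varepsilon^2}},\qquad D\le\sqrt m\,\sigma_1+2\Lambda^8\beta^2 .$$

For fixed $m$, $\varepsilon$ and $\delta$, the hypothesis reads $\sigma_1\le c(\log n)^{-C_m}$. In this range we recover the additive benchmark up to $\varepsilon$ and $\delta$. The extra distortion is $O(\sigma_1^2)$, uniformly in $n$.

## 4 Proof Sketch and Theoretical Analysis

### 4.1 Proof Sketch of Theorem 2

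Let $U=S_\ell-\mathrm{id}$, and let $Q$ be the part of $e_\ell$ of weight below $2^{\ell+1}$. Equation (5) says that the next residual is
$$(e_\ell-Q)(w)+\big[U(w+e_\ell(w))-U(w)\big].$$
If $e_\ell$ vanishes to weighted order $2^\ell$, both terms vanish to order $2^{\ell+1}$. Chaining (4) and (5) turns the attack into a shift of $\theta$, followed by the small map $\mathrm{id}+e_L$, which $\theta'$ absorbs. The shift of each layer depends only on earlier layers, so Theorem 1 applies. A counting inequality for the sets $\mathcal A_\ell$ bounds the size of the shift, the clipping probability and the distortion.

### 4.2 Theoretical Insights

- **The residual has few leading directions.** For $\tau(\xi,x)=e^{\xi_1A_1+\xi_2A_2}x$, the leading term of $e_1$ is $\frac12(\theta^0_1\xi_2-\theta^0_2\xi_1)[A_1,A_2]y$. This is a single direction, but it varies with the image, so noise added independently of the image cannot follow it.
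- **The augmentation depends on the order.** By Lemma 2, the cascade has at most $(12m)^{2^L}$ additional parameters, whatever the image dimension.

### 4.3 Error Analysis for Surrogate Model Approximation

The real transformation need not be analytic if it is close to an analytic surrogate $\tau$.

**Theorem 3 (Error analysis, proof in Appendix A.2).** *In the setting of Theorem 2, let $0\le\eta\le\frac15$ and suppose that*
$$M_L\|\xi\|+\frac{2\eta}{\sigma_2}<\Gamma_\delta .$$
*Then $y_A$ is the unique top class of $G(y)$ for every real $y$ with $\|y-\tau(\xi,x)\|\le\eta$.*

Thus the isotropic noise has to cover the approximation error, while the cascade handles the failure of resolvability.

## 5 Comparison and Lower Bounds

### 5.1 Separation from GSmooth

One might hope to reduce $\rho$ in (3) by learning a better latent space. The next theorem rules this out in the worst case, even when the surrogate is charged no approximation error.

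**Theorem 4 (Dimension barrier for GSmooth, proof in Appendix A.4).** *There is an absolute constant $C$ with the following property. For all large $n$, there are skew-symmetric matrices $A_1,A_2$ such that $\tau(\xi,x)=e^{\xi_1A_1+\xi_2A_2}x$ satisfies Assumption 1 on the unit sphere $X$, and such that the following holds. Consider any scheme (2) with $D\le\frac12$, with any latent dimension, any $\sigma_1,\sigma_2>0$, any $C^1$ maps $F_1,F_2$ and any measurable $H$.*

*(a) We have $\sup_{x\in X}M^*(x)\ge\sqrt n/C$, even if the supremum in (3) is restricted to $\xi=\theta=0$.*

*(b) Suppose that $F_1$ is affine, and let $\Sigma$ be the covariance of $F_1(\theta)+\theta'$. If $R\le1$ and $\|\Sigma^{-1/2}(F_2(\tau(\xi,x))-F_2(x))\|\le\mu$ for all $x\in X$ and $\|\xi\|\le R$, then $R\le C\mu/\sqrt n$.*

Part (a) limits the GSmooth certificate to $O(n^{-1/2})$ at fixed confidence. Part (b) gives the same limit for the exact Neyman–Pearson certificate in the latent space. On this transformation, Corollary 1 certifies a radius of at least a constant times $(\log n)^{-9}$, at every input with the given confidence and with distortion tending to zero.

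### 5.2 The Role of Smoothness

For an integer $s\ge1$, let $\mathcal T_s$ consist of the pairs $(\tau,X)$ with $X$ in the unit ball and $\tau(\xi,x)=W(\xi)x+w(\xi)$. We require that $W(0)=I$, that $w(0)=0$, and that $W$ and $w$ are $C^s$ with all partial derivatives of orders $1,\dots,s$ bounded in norm by $1$.

Fix $p\in(\frac12,1)$. A scheme *certifies radius $R$* if, for every base classifier and every $x\in X$ with $G(x)_A\ge p$, the class $y_A$ is a top class of $G(\tau(\xi,x))$ for all $\|\xi\|\le R$.

**Theorem 5 (Finite smoothness, proof in Appendix A.5).** *There are $c,C>0$, depending only on $m,s,p$, such that the following holds for all $n$ and $0<R\le c$.*

*(a) For every pair in $\mathcal T_s$, CSmooth with a suitable surrogate certifies radius $R$ with $D\le C(R+R^s\sqrt n)$.*

*(b) For some pair in $\mathcal T_s$, every smoothing scheme that certifies radius $R$ has $D\ge c\min\{1,R^sn^{1/2-s/m}\}$.*

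For $m>2s$ and small constant distortion, the best guaranteed radius therefore lies between the orders $n^{-1/(2s)}$ and $n^{-1/(2s)+1/m}$. Our exponent is optimal up to $1/m$. In particular, bounds on a fixed number of derivatives cannot give a polylogarithmic guarantee for all $m$.

## 6 Conclusion

We showed that the residual in the GSmooth certificate can be removed to any order by a cascade of low-dimensional noise. For analytic transformations, this replaces a polynomial dependence on the image dimension by a polylogarithmic one, which Gaussian GSmooth cannot achieve. The results are theoretical. The constants are large, the layers require high-order derivatives of $\tau$, and we report no experiments. Whether the remaining logarithmic factor is necessary is open.

## References

- Alon, N., Lubotzky, A., and Wigderson, A. Semi-direct product in groups and zig-zag product in graphs: connections and applications. *FOCS*, 2001.
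- Assouad, P. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
- Cohen, J., Rosenfeld, E., and Kolter, J. Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- Dong, J., Roth, A., and Su, W. J. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
- Engstrom, L., Tran, B., Tsipras, D., Schmidt, L., and Madry, A. Exploring the landscape of spatial robustness. *ICML*, 2019.
- Fischer, M., Baader, M., and Vechev, M. Certified defense to image transformations via randomized smoothing. *NeurIPS*, 2020.
- Hao, Z., Ying, C., Dong, Y., Su, H., Song, J., and Zhu, J. GSmooth: Certified robustness against semantic transformations via generalized randomized smoothing. *ICML*, 2022.
- Hendrycks, D. and Dietterich, T. Benchmarking neural network robustness to common corruptions and perturbations. *ICLR*, 2019.
- Kassabov, M. Symmetric groups and expander graphs. *Invent. Math.*, 2007. arXiv:math/0505624.
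- Korzh, D., Pautov, M., Tsymboi, O., and Oseledets, I. General Lipschitz: Certified robustness against resolvable semantic transformations via transformation-dependent randomized smoothing. arXiv:2309.16710, 2023.
- Kumar, A., Levine, A., and Feizi, S. Policy smoothing for provably robust reinforcement learning. *ICLR*, 2022.
- Li, L., et al. TSS: Transformation-specific smoothing for robustness certification. *CCS*, 2021.
- Lyu, S., et al. Adaptive randomized smoothing: Certified adversarial robustness for multi-step defences. *NeurIPS*, 2024.
- Moser, J. A rapidly convergent iteration method and non-linear partial differential equations. *Ann. Scuola Norm. Sup. Pisa*, 1966.
- Niazi, D., Anani, A., Schiele, B., and Fischer, J. Randomized manifold smoothing for formal robustness to semantic perturbations. arXiv:2611.36126, 2026.
- Rothschild, L. P. and Stein, E. M. Hypoelliptic differential operators and nilpotent groups. *Acta Math.*, 1976.
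- Smith, A. and Thakurta, A. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520, 2022.
- Sussmann, H. J. A product expansion for the Chen series. In *Theory and Applications of Nonlinear Control Systems*, 1986.
- Yang, G., et al. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

## A Proofs of Theorems

### A.1 The Proof of Theorem 1

The following lemma is known (see Section 2.2). We include a short proof.

**Lemma 1.** *Let $\omega$ be standard Gaussian in $\mathbb R^d$, let $h$ be adapted with $\|h\|\le\mu$, and let $\varphi:\mathbb R^d\to[0,1]$ be measurable. Then*
$$\Psi(\mathbb E\varphi(\omega))-\mu\le\Psi\big(\mathbb E\varphi(\omega+h(\omega))\big)\le\Psi(\mathbb E\varphi(\omega))+\mu .$$

*Proof.* For constant $h$, this is the Gaussian Neyman–Pearson bound (Cohen et al., 2019). That covers $d=1$, and we induct on $d$.

The first coordinate $h_1$ is a constant. Put $\mu'=(\mu^2-h_1^2)^{1/2}$ and $p(t)=\mathbb E\varphi(t,\omega_2,\dots,\omega_d)$. By induction,
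$$\mathbb E[\varphi(\omega+h)\mid\omega_1]\le\Psi^{-1}\big(\Psi(p(\omega_1+h_1))+\mu'\big).$$
The set $Z=\{(t,t'):t'\le\Psi(p(t))\}$ has standard Gaussian measure $\mathbb E\varphi(\omega)$. The mean of the right-hand side above equals $\mathbb P((\omega_1+h_1,\omega_2-\mu')\in Z)$. This is a constant shift of length $\mu$, so the upper bound follows. Applying it to $1-\varphi$ gives the lower bound. ∎

*Proof of Theorem 1.* Rescale so that every $s_i=1$. For $\varphi=f(S(\cdot,x))_{y_A}\mathbf 1_E$, we have $\mathbb E\varphi(\omega)\ge\underline{p_A}-\delta$ and $G(y)_{y_A}\ge\mathbb E\varphi(\omega+h)$. Hence
$$\Psi(G(y)_{y_A})\ge\Psi(\underline{p_A}-\delta)-\mu.$$
For $i\ne y_A$, take $\varphi=\max\{f(S(\cdot,x))_i,\mathbf 1_{E^c}\}$. Then $\mathbb E\varphi(\omega)\le\overline{p_B}+\delta$ and $G(y)_i\le\mathbb E\varphi(\omega+h)$, so
$$\Psi(G(y)_i)\le\Psi(\overline{p_B}+\delta)+\mu.$$
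The first bound exceeds the second when $\mu<\Gamma_\delta$. ∎

### A.2 The Proofs of Theorems 2 and 3

Put
$$q=\frac1{12m}=\frac2\Lambda,\qquad t_\ell=\Lambda^{-\ell},\qquad r_\ell=\frac12+2^{-\ell-1},\qquad g_\ell=\frac{2^{-2^\ell}}{12}.$$
Since $2^\ell\ge2\ell\ge\ell+1$ for $\ell\ge1$, we have
$$6g_\ell\le r_\ell-r_{\ell+1},\qquad r_\ell-8g_\ell\ge\frac12,\qquad \sum_{\ell\ge1}g_\ell\le\frac1{36}. \tag{7}$$
Write $z_\ell=(\xi,\theta^0,\dots,\theta^{\ell-1})$. Let $\mathbb D_\ell$ be the polydisc in which each variable of $z_\ell$ of weight $k$ has modulus less than $t_\ell^k$.

**Lemma 2 (Counting).** $\sum_{\ell\ge1}\sum_{\alpha\in\mathcal A_\ell}q^{|\alpha|}\le\frac1{12}$.

*Proof.* Let $v_\ell$ be the sum of $q^{\text{weight}}$ over the variables of $z_\ell$, so that $v_1=2mq=\frac16$. Every variable of $z_j$ has weight below $2^j$, so every monomial in $\mathcal A_j$ has at least two factors. The sets $\mathcal A_1,\dots,\mathcal A_\ell$ are disjoint sets of monomials in $z_\ell$. Thus, if $v_\ell\le\frac14$,
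$$\sum_{j\le\ell}\sum_{\alpha\in\mathcal A_j}q^{|\alpha|}\le\sum_{i\ge2}v_\ell^i\le\frac1{12}.$$
This gives $v_{\ell+1}\le\frac16+\frac1{12}=\frac14$, and the lemma follows by induction. ∎

**Lemma 3 (Inversion).** *Let $u(z,w)$ be holomorphic for $z$ in a polydisc and $w\in X_r$, with $\|u\|\le\kappa<r/4$. There is a holomorphic map $\iota(z,y)$, defined for $y\in X_{r-3\kappa}$, with $\iota+u(z,\iota)=y$ and $\|\iota-y\|\le\kappa$. It satisfies $\iota(z,w+u(z,w))=w$ for $w\in X_{r-4\kappa}$. It is real at real points if $u$ is.*

*Proof.* Cauchy's estimate gives $\|\partial_wu\|\le\frac12$ on $X_{r-2\kappa}$. Hence $w\mapsto y-u(z,w)$ is a contraction of the closed ball of radius $\kappa$ about $y$ into itself. Its iterates starting from $y$ are holomorphic in $(z,y)$, preserve reality, and converge uniformly to the unique fixed point $\iota$. If $y=w+u(z,w)$ with $w\in X_{r-4\kappa}$, then $w$ is a fixed point in that ball, so $\iota=w$. ∎

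For $|\zeta|\le1$, let $\zeta\cdot z$ multiply each variable of weight $k$ by $\zeta^k$. A holomorphic map $F$ on $\mathbb D_\ell$ has *order at least $k$* if all monomials in its Taylor series have weight at least $k$. Equivalently, $F(\zeta\cdot z)=O(|\zeta|^k)$ for every $z$. In that case the Schwarz lemma in $\zeta$ gives
$$\|F(\zeta\cdot z)\|\le|\zeta|^k\sup_{\mathbb D_\ell}\|F\|. \tag{8}$$
The same argument gives $\|a(\xi,x)\|\le\|\xi\|_\infty$.

**Lemma 4 (Order doubling).** *For every $\ell\ge1$ there is a holomorphic residual $e_\ell$ on $\mathbb D_\ell\times X_{r_\ell}$ that is real at real points, is bounded by $1$, vanishes at $\xi=0$, and has order at least $2^\ell$. Equation (4) holds on $\mathbb D_1\times X_{1/2}$, and equation (5) holds on $\mathbb D_{\ell+1}\times X_{1/2}$.*

*Proof.* On $\mathbb D_1$, apply Lemma 3 to $u=a(\theta^0+\xi,\cdot)$ with $r=1$ and $\kappa=\frac1{12}$. For $y\in X_{3/4}=X_{r_1}$, put
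$$e_1=\tau\big(\theta^0,\tau(\xi,\iota(z,y))\big)-y .$$
All image arguments lie in $X_{7/8}$, and $\|e_1\|\le\frac16$. The map vanishes when $\xi=0$ and when $\theta^0=0$, so it has order at least $2$. Lemma 3 gives (4).

Suppose that $e_\ell$ has been constructed. Cauchy's estimate gives
$$\|V_\alpha\|\le t_\ell^{-|\alpha|}\quad\text{on }X_{r_\ell}\qquad(\alpha\in\mathcal A_\ell). \tag{9}$$
Let $U=\sum_{\mathcal A_\ell}\theta_\alpha V_\alpha$ and $Q=\sum_{\mathcal A_\ell}z^\alpha V_\alpha$. Since $t_{\ell+1}/t_\ell=q/2$, Lemma 2 and (8) show that on $\mathbb D_{\ell+1}\times X_{r_\ell}$,
$$\|U\|,\ \|Q\|\le\sum_{\alpha\in\mathcal A_\ell}(q/2)^{|\alpha|}\le g_\ell,\qquad \|e_\ell\|\le(q/2)^{2^\ell}\le g_\ell . \tag{10}$$

Apply Lemma 3 to $u=U+Q$ with $r=r_\ell$ and $\kappa=2g_\ell$. By (7), the point $w=\iota(z,y)$ is defined for $y\in X_{r_{\ell+1}}$ and lies in $X_{r_\ell-4g_\ell}$. Define
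$$e_{\ell+1}(z,y)=(e_\ell-Q)(w)+U(w+e_\ell(w))-U(w).$$
This map is holomorphic, real at real points, bounded by $4g_\ell\le1$, and zero at $\xi=0$. Since $y=w+U(w)+Q(w)$, we have
$$y+e_{\ell+1}=w+e_\ell(w)+U(w+e_\ell(w)).$$
By Lemma 3 and (7), this proves (5) for every $w\in X_{1/2}$.

It remains to check the order. Every monomial of $e_\ell$ contains a coordinate of $\xi$ and has weight at least $2^\ell$. Hence $e_\ell-Q$ has order at least $2^{\ell+1}$. At the parameter $\zeta\cdot z$, (8) and (10) give, uniformly on $X_{r_\ell}$,
$$\|e_\ell-Q\|\le2g_\ell|\zeta|^{2^{\ell+1}},\qquad \|U\|,\ \|e_\ell\|\le g_\ell|\zeta|^{2^\ell}.$$
Cauchy's estimate then gives $\|\partial_wU\|\le|\zeta|^{2^\ell}/3$ on $X_{r_\ell-3g_\ell}$, which contains the segment from $w$ to $w+e_\ell(w)$. Therefore $\|e_{\ell+1}(\zeta\cdot z,y)\|\le3g_\ell|\zeta|^{2^{\ell+1}}$. ∎

We record two consequences for $(\xi,\theta)\in\mathbb D_L$.

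First, let $h=(\xi,h^1,\dots,h^{L-1})$ and $x\in X$. By (7) and (10), all intermediate images in $T_L(\theta+h,x)$ lie within $\frac1{12}+\frac2{36}<\frac12$ of $x$. We may therefore chain (4) and (5) to obtain
$$T_L(\theta,\tau(\xi,x))=(\mathrm{id}+e_L)\big(T_L(\theta+h,x)\big). \tag{11}$$

Second, $T_L(\theta,\cdot)-\mathrm{id}$ is holomorphic on $X_{1/3}$ and bounded there by $\frac1{24}+\frac1{36}<\frac1{12}$. By Cauchy's estimate,
$$\|\partial_yT_L(\theta,y)\|\le2\qquad(y\in X_{1/4}). \tag{12}$$

*Proof of Theorems 2 and 3.* We prove Theorem 3, whose case $\eta=0$ is the certificate of Theorem 2, and then bound the distortion. We use the tail bound $\mathbb P(|Z|>t)\le e^{-t^2/2}$ for a standard Gaussian $Z$, and the identity $e^{-\lambda^2/2}=q\delta$.

The $b_\ell$ increase, and $b_0=2\lambda\sigma_1$. Since $M_L\ge1/\sigma_1$ and $\Gamma_\delta\le\Psi(1-\delta)\le\lambda$, the hypothesis implies $\|\xi\|\le b_0/2$.

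*Step 1: the good event.* Let $E$ be the event that every coordinate of $\theta$ has modulus at most half its clipping level. Each coordinate of $\theta^0$ violates this with probability at most $q\delta$. For $\alpha\in\mathcal A_\ell$ of weight $k\ge2^\ell$,
$$\frac{b_\ell^k}{2\sigma_\alpha}=\lambda\varepsilon\big(\sqrt2\,\varepsilon^{-2^{-\ell}}\big)^k\ge\lambda2^{k/2}\ge\lambda\sqrt k .$$
So $\theta_\alpha$ violates it with probability at most $(q\delta)^k\le\delta q^k$. By Lemma 2, $\mathbb P(E^c)\le mq\delta+\delta/12\le\delta$.

*Step 2: the shift of $\theta$.* Shift $\theta^0$ by $\xi$, and shift $\theta_\alpha$ by the value $h_\alpha$ of the monomial $z^\alpha$ at $(\xi,\bar\theta)$. This shift $h$ is adapted when the coordinates are ordered by layer. A monomial $\alpha\in\mathcal A_\ell$ of weight $k$ contains a coordinate of $\xi$, so
$$|h_\alpha|\le\|\xi\|\,b_{\ell-1}^{k-1}\le\frac{\|\xi\|}{b_0}\,b_{\ell-1}^k\le\frac{b_\ell^k}2 .$$
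The middle bound gives $|h_\alpha|/\sigma_\alpha\le\varepsilon\|\xi\|q^{k/2}/\sigma_1$. By Lemma 2,
$$\frac{\|\xi\|^2}{\sigma_1^2}+\sum_\alpha\frac{h_\alpha^2}{\sigma_\alpha^2}\le\Big(1+\frac{\varepsilon^2}{12}\Big)\frac{\|\xi\|^2}{\sigma_1^2}. \tag{13}$$
Every coordinate moves by at most half its clipping level. Hence, if $\theta+h\in E$, neither $\theta$ nor $\theta+h$ is clipped.

*Step 3: the last residual.* Put $b=\beta\Lambda^{(L-1)/2}\ge b_{L-1}$ and
$$\nu=b/t_L=\beta\Lambda^{(3L-1)/2}\le\Lambda^{-1/2}.$$
The point $(\xi,\bar\theta)$ lies in the closed polydisc with radius $b^k$ in each variable of weight $k$. This polydisc is contained in $\mathbb D_L$, and on it $\|e_L\|\le\nu^{2^L}$ by (8) and continuity. Since $e_L$ vanishes at $\xi=0$, the Schwarz lemma in $\xi$ gives
$$\|e_L(\xi,\bar\theta,\cdot)\|\le\frac{\|\xi\|}b\,\nu^{2^L}=\rho_L\|\xi\|. \tag{14}$$

*Step 4: the shift of $\theta'$.* Set $h'=T_L(\theta,y)-T_L(\theta+h,x)$ if $\theta=\bar\theta$, and $h'=0$ otherwise. This depends only on $\theta$, so $(h,h')$ is adapted when $\theta'$ comes last. The segment from $\tau(\xi,x)$ to $y$ lies in $X_{1/4}$, because $\frac1{24}+\frac15<\frac14$. Thus (11), (12) and (14) give
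$$\|h'\|\le\rho_L\|\xi\|+2\eta .$$
Together with (13), the normalized length of $(h,h')$ is at most $M_L\|\xi\|+2\eta/\sigma_2<\Gamma_\delta$. When $\theta+h\in E$, no clipping occurs, and
$$T_L(\theta,y)+\theta'=T_L(\theta+h,x)+\theta'+h'.$$
Theorem 1 now gives the certificate.

*Step 5: distortion.* For $1\le\ell<L$, put $u_\ell=\frac12\beta\Lambda^{3\ell/2+1}$. Then $u_\ell\le\frac12\Lambda^{-1/2}$ and $b_\ell/t_\ell\le qu_\ell$. By (9) and Lemma 2, layer $\ell$ moves the image by at most
$$\sum_{\alpha\in\mathcal A_\ell}(qu_\ell)^{|\alpha|}\le\frac{u_\ell^2\,u_\ell^{2^\ell-2}}{12}\le\beta^2\Lambda^{3\ell+3-2^{\ell-1}}g_\ell\le\Lambda^8\beta^2g_\ell .$$
Summing over $\ell$ gives $\|T_L(\bar\theta,x)-\tau(\bar\theta^0,x)\|\le\Lambda^8\beta^2$. Finally, $\|\tau(\bar\theta^0,x)-x\|\le\|\theta^0\|$, and Minkowski's inequality gives the bound on $D$. ∎

### A.3 The Proof of Corollary 1

Let $K=2^L$, so that $\log_2n\le K\le2\log_2n$. Then $\beta\Lambda^{3L/2}=\beta K^{C_m}\le1$, and Theorem 2 applies. The choice of $\sigma_2$ gives
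$$\sigma_1^2M_L^2=1+\frac{\varepsilon^2}{12}+\frac{\varepsilon^2}4\le1+\varepsilon^2.$$
With $b\ge\beta$ and $\nu$ as in Step 3,
$$\sigma_2=\frac{\beta\rho_L}\lambda\le\nu^K\le\beta^2\Lambda^{3L-1}\Lambda^{-(K-2)/2}=\beta^2\Lambda^{3L-K/2}.$$
Also $\sqrt n\le2^{K/2}\le\Lambda^{K/8}$. Since $3L-\frac38 2^L\le6$ for every integer $L\ge1$, we obtain $\sqrt n\,\sigma_2\le\Lambda^6\beta^2$. ∎

### A.4 The Proof of Theorem 4

Kassabov (2007, Theorem 3) proves that the groups $\mathrm{Sym}(k)$ have generating sets of bounded size whose Cayley graphs form an expander family. By the resulting spectral gap, there are absolute constants $r$ and $C_0$, and permutations $\pi_1,\dots,\pi_{r-1}\in\mathrm{Sym}(k)$, such that every map $\varphi$ from $\mathrm{Sym}(k)$ to a Euclidean space satisfies
$$\operatorname{Var}\varphi\le C_0\max_{j,\pi}\|\varphi(\pi_j\pi)-\varphi(\pi)\|^2. \tag{15}$$
Here $\operatorname{Var}\varphi=\mathbb E\|\varphi-\mathbb E\varphi\|^2$ under the uniform distribution. All constants below are absolute.

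Let $k=2k'$ be the largest integer with $k'$ odd and $kr<n$. For $j<r$, let $O_j$ be the permutation matrix of $\pi_j$. Let $O_r$ change the signs of the coordinates in $J=\{1,\dots,k'\}$.

*Step 1: a variance bound on the cube.* We claim that if a map $F$ on $\{\pm1\}^k$ satisfies $\|F(O_ju)-F(u)\|\le\kappa$ for all $j$ and $u$, then
$$\operatorname{Var}F\le C_1\kappa^2. \tag{16}$$
Let $\bar F(u)=\mathbb E_\pi F(\pi u)$. Applying (15) to $\pi\mapsto F(\pi u)$ and averaging over $u$ gives $\mathbb E\|F-\bar F\|^2\le C_0\kappa^2$. By the triangle inequality,
$$\mathbb E\|\bar F\circ O_r-\bar F\|^2\le(1+2\sqrt{C_0})^2\kappa^2.$$
The Fourier–Walsh coefficient of $\bar F$ at a set $S$ is a vector $c_{|S|}$ that depends only on $|S|$. Hence
$$\mathbb E\|\bar F\circ O_r-\bar F\|^2=4\sum_{S:\,|S\cap J|\text{ odd}}\|c_{|S|}\|^2 .$$

Among the sets of a given size $d\ge1$, the mean of $(-1)^{|S\cap J|}$ is the coefficient of $t^d$ in $(1-t^2)^{k'}$, divided by $\binom kd$. This mean is $0$ for odd $d$ and $-1$ for $d=k$. For $d=2i$ with $0<i<k'$, it is at most
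$$\binom{k'}i\Big/\binom{2k'}{2i}\le\binom{k'}i^{-1}\le\frac12.$$
So at least a quarter of the sets of each positive size have odd intersection with $J$. It follows that $\operatorname{Var}\bar F\le\mathbb E\|\bar F\circ O_r-\bar F\|^2$. Since $\operatorname{Var}F=\mathbb E\|F-\bar F\|^2+\operatorname{Var}\bar F$, this proves (16).

*Step 2: the transformation.* Split the first $kr$ coordinates of $\mathbb R^n$ into $r$ blocks of size $k$. Let $W_1$ act by $O_j$ on block $j$, and let $W_2$ shift the blocks cyclically. Extend both by diagonal signs on the remaining coordinates so that they lie in $SO(n)$.

Every element of $SO(n)$ has a skew-symmetric logarithm of norm at most $\pi$. Thus $W_i=e^{8\pi A_i}$ with $A_i$ skew-symmetric and $\|A_i\|\le\frac18$. Assumption 1 holds on the unit sphere, since $2(e^{1/4}-1)<1$.

Let $x(u,j)$ be the unit vector equal to $u/\sqrt k$ in block $j$ and zero elsewhere. Both $W_1$ and $W_2$ permute the finite set of these vectors, and
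$$x(O_ju,1)=W_2^{\,r-j+1}W_1W_2^{\,j-1}x(u,1). \tag{17}$$

*Step 3: the encoder has small variance.* Let $M=\sup_XM^*$, which we may assume finite, and let $a_i=\partial_{\theta_i}F_1(0)$. Taking $\xi=\theta=0$ in (3) gives $\|\partial F_2(x)A_ix-a_i\|\le\sigma_2M$ on $X$. Integrating along $e^{tA_i}x$ yields
$$\|F_2(W_ix)-F_2(x)-8\pi a_i\|\le8\pi\sigma_2M .$$
The difference $F_2(W_ix)-F_2(x)$ averages to zero over the vectors $x(u,j)$. Hence $\|a_i\|\le\sigma_2M$, and so $\|F_2(W_ix)-F_2(x)\|\le16\pi\sigma_2M$. By (17), the map $F(u)=F_2(x(u,1))$ satisfies the hypothesis of Step 1 with $\kappa=16\pi(r+1)\sigma_2M$. Therefore $\operatorname{Var}F\le C_2\sigma_2^2M^2$.

*Step 4: information.* Let $u$ be uniform on the cube, and let $\hat u$ consist of the signs of the first $k$ coordinates of $Y(x(u,1))$. Each wrong sign contributes at least $1/k$ to the squared error. So the average bit error is at most $D^2\le\frac14$. The bits of $u$ are independent, so Fano's inequality and the concavity of the binary entropy $H_2$ give
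$$I(u;\hat u)\ge k\big(\log2-H_2(\tfrac14)\big).$$
On the other hand, $\hat u$ is a randomized function of $F(u)+\theta'$. Hence
$$I(u;\hat u)\le\mathbb E_u\,\mathrm{KL}\big(\mathcal N(F(u),\sigma_2^2I)\,\|\,\mathcal N(\mathbb EF,\sigma_2^2I)\big)=\frac{\operatorname{Var}F}{2\sigma_2^2}\le\frac{C_2M^2}2 .$$
Since $k\ge(n-1)/r-4$, part (a) follows.

For (b), multiply the latent vector by $\Sigma^{-1/2}$, so that its noise has identity covariance. Splitting the flow from $x$ to $W_ix$ into $\lceil8\pi/R\rceil$ steps gives
$$\|\Sigma^{-1/2}(F_2(W_ix)-F_2(x))\|\le(8\pi+1)\mu/R.$$
Equations (16) and (17), followed by Step 4, now give $k\le C_3\mu^2/R^2$. ∎

### A.5 The Proof of Theorem 5

All constants depend only on $m,s,p$.

*(a)* Let $\tau_0$ be the Taylor polynomial of $\tau$ of degree $s-1$ in $\xi$. Then $\|\tau(\xi,x)-\tau_0(\xi,x)\|\le C_0\|\xi\|^s$ on $X$. The map $(\xi',x)\mapsto\tau_0(\xi'/(4m),x)$ satisfies Assumption 1, since its displacement is at most $3(e^{1/4}-1)<1$.

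Build the cascade for this map with $\varepsilon=1$, $\delta=(2p-1)/4$, a fixed $L\ge1$ with $2^L\ge s$, and noise levels $\sigma_1=C_1R$ and $\sigma_2=C_2R^s$. Take $\underline{p_A}=p$ and $\overline{p_B}=1-p$, so that $\Gamma_\delta$ is a positive constant. An attack with $\|\xi\|\le R\le1$ corresponds to $\|\xi'\|\le4mR$ and $\eta=C_0R^s$. Since $\rho_L=O((C_1R)^{2^L-1})$,
$$M_L\|\xi'\|+\frac{2\eta}{\sigma_2}\le\frac{4\sqrt2\,m}{C_1}+\frac{O(C_1^{2^L-1})+2C_0}{C_2}.$$
Choose $C_1$ and then $C_2$ so that this is below $\Gamma_\delta$. Then choose $c$ so that $R\le c$ implies $\beta\Lambda^{3L/2}\le1$ and $\eta\le\frac15$. Theorem 3 gives the certificate, and Theorem 2 gives the bound on $D$.

*(b)* Put $\varrho=\frac12R(n+1)^{-1/m}$. Take a maximal $2\varrho$-separated subset of $\{\|\xi\|\le R\}$ that contains $0$. By comparing volumes, it has at least $n+1$ points, which we call $0,\xi^{(1)},\dots,\xi^{(n)}$.

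Fix a smooth function $\chi$ supported in the open unit ball with $\chi(0)=1$. With $\mathbf e_j$ the standard basis vectors, define
$$\kappa=\min\{c_0\varrho^s,\ n^{-1/2}\},\qquad X=\{0,\kappa\}^n,\qquad \tau(\xi,x)=x+\kappa\sum_{j=1}^n\chi\Big(\frac{\xi-\xi^{(j)}}\varrho\Big)\mathbf e_j .$$
The summands have disjoint supports and vanish at $0$. So $(\tau,X)\in\mathcal T_s$ when $c_0$ is small enough.

Let $x\in X$ have $x_j=0$, and put $x'=x+\kappa\mathbf e_j=\tau(\xi^{(j)},x)$. Apply the certificate to the binary classifier that thresholds coordinate $j$ at $\kappa/2$. It shows that either $\mathbb P(Y(x)_j>\kappa/2)>1-p$ or $\mathbb P(Y(x')_j\le\kappa/2)\ge\frac12$. In both cases,
$$\mathbb E(Y(x)_j-x_j)^2+\mathbb E(Y(x')_j-x'_j)^2\ge\frac{(1-p)\kappa^2}4 .$$
Averaging over the pairs $(x,x')$ and summing over $j$ gives $D^2\ge(1-p)n\kappa^2/8$. Substituting the value of $\kappa$ proves the claim. ∎
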